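# Links between directional derivatives outside exceptional sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Correa, Gajardo and Thibault bounded the Rockafellar directional derivative of a lower semicontinuous function on a Banach space by a mixed limit of its lower Dini derivatives at all nearby points. We show that, for a nonzero direction, this limit may omit any set that contains no jump point of the function and over which the graph is small along curves almost parallel to the direction. In every Banach space we determine exactly which sets can be omitted for all continuous functions, and for all little Hölder functions of a given exponent. For Hölder functions we do so in finite dimensions. Under related hypotheses we also treat the weak Dini derivative in Asplund spaces and the inclusion between tangent cones.

**Keywords** Directional derivatives · Tangent cones · Multidirectional mean value inequalities · Removable sets · Hausdorff measures

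**Mathematics Subject Classification** 26A24 · 28A78 · 49J52

## 1 Introduction

The main theorem of Correa, Gajardo and Thibault [8, Theorem 2] states that every lower semicontinuous (lsc) function $f$ on a Banach space satisfies

$$
d^\uparrow f(\bar x;\bar v)\le \limsup_{x\to_f\bar x}\ \inf_{v\to\bar v}d^-f(x;v), \tag{1}
$$

where $d^\uparrow f$ is the Rockafellar derivative and $d^-f$ the lower Dini derivative. Ioffe [9] had proved equality in finite dimensions, and the geometric counterpart of (1) is Treiman's inclusion between tangent cones [18]. In suitable spaces the pointwise object can be improved. Weak Bouligand cones were used by Borwein and Strójwas [5] and Jourani [10], weak Dini derivatives in [8, Theorem 3], and bornological cones by Jourani and Zakaryan [11]. None of these results lets one discard a prescribed set of points $x$.

We ask for which sets $N$ the stronger inequality

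$$
d^\uparrow f(\bar x;\bar v)\le \limsup_{x\to_f\bar x,\ x\notin N}\ \inf_{v\to\bar v}d^-f(x;v) \tag{2}
$$

holds. For Lipschitz functions one may discard a Lebesgue null set in $\mathbb R^n$ (Clarke [6, Theorem 2.5.1]) or a Haar null set in a separable space (Thibault [17]). This already fails for Hölder functions. Take $f(s,y)=s+\sqrt{|y|}$ on $\mathbb R^2$, $\bar x=0$, $\bar v=(1,0)$ and $N=\mathbb R\times\{0\}$. The two members of (2) are then $1$ and $-\infty$.

In one variable, exceptional sets for continuous functions are governed by the classical monotonicity theorems, notably Zygmund's lemma [16, Chap. VI, §7]. Lassonde [13] applied one-variable theory along segments, and Zajíček [19] compared Hadamard derivatives at the same point outside small sets. Restriction to a line does not give (2), because the direction $v$ changes with $x$ and $d^-f$ is not a radial derivative. We know of no earlier description of the sets that can be omitted in (2) for non-Lipschitz functions of several variables.

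Let $\bar v\ne0$. What matters is the size of the *chains* in $N$, that is, of its subsets whose chords are all almost parallel to $\bar v$. Theorem 2 proves (2), together with an exact formula for $d^\uparrow f$, for every lsc function on every Banach space, provided that $N$ contains no jump point and the graph of $f$ over its compact chains is small. The case $N=\emptyset$ gives back (1). For the following classes, with $0<\alpha<1$, we obtain a condition on an arbitrary set $N$ that is necessary and sufficient for (2) to hold throughout the class.

| Functions | Space | Compact chains of $N$, near $\bar x$ and of small aperture, must be |
|---|---|---|
| continuous | any Banach space | countable |
| little $\alpha$-Hölder | any Banach space | of $\sigma$-finite $\mathcal H^\alpha$-measure |
| $\alpha$-Hölder | finite dimensional | $\mathcal H^\alpha$-null |

Two ideas are borrowed. One is Treiman's use of the Bishop–Phelps order [4], which essentially yields our exact formula when $N=\emptyset$. The other is the choice of a last point at each level, as in Zygmund's lemma. The new step places a large set of such points on one Lipschitz curve, with no compactness assumption.

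Section 2 fixes the notation. Section 3 contains the mean value theorem, inequality (2), and the versions for weak derivatives and tangent cones. Section 4 proves the characterizations in the table.

## 2 Preliminaries

Let $X$ be a real Banach space and $f:X\to\mathbb R\cup\{+\infty\}$ a lsc function. The space $X\times\mathbb R$ carries the sum norm. Open and closed balls are written $B(x,r)$ and $B[x,r]$. For $\bar x\in\operatorname{dom}f$, put
$$B_f(\bar x,\varepsilon)=\{x\in B(\bar x,\varepsilon):|f(x)-f(\bar x)|<\varepsilon\}.$$
For $N\subset X$, with $\sup\emptyset=-\infty$, we set
$$
\limsup_{x\to_f\bar x,\ x\notin N}\Phi(x)=\inf_{\varepsilon>0}\ \sup_{x\in B_f(\bar x,\varepsilon)\setminus N}\Phi(x),
$$
$$
\limsup_{x\to_f\bar x,\ x\notin N}\ \inf_{v\to\bar v}\Phi(x;v)=\sup_{\delta>0}\ \limsup_{x\to_f\bar x,\ x\notin N}\ \inf_{v\in B(\bar v,\delta)}\Phi(x;v).
$$

**Definition 1** Write $\Delta_tf(x;v)=t^{-1}[f(x+tv)-f(x)]$. The lower Dini, weak lower Dini and Rockafellar derivatives are
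$$
d^-f(x;\bar v)=\liminf_{t\to0^+,\,v\to\bar v}\Delta_tf(x;v),\qquad
d_w^-f(x;\bar v)=\inf_{t_k\to0^+,\,v_k\rightharpoonup\bar v}\ \liminf_k\Delta_{t_k}f(x;v_k),
$$
$$
d^\uparrow f(\bar x;\bar v)=\sup_{\delta>0}\ \inf_{\varepsilon>0}\ \sup_{x\in B_f(\bar x,\varepsilon),\ 0<t<\varepsilon}\ \inf_{v\in B[\bar v,\delta]}\Delta_tf(x;v).
$$
We also use
$$
d^-_\delta f(x;\bar v):=\liminf_{t\to0^+}\ \inf_{v\in B[\bar v,\delta]}\Delta_tf(x;v)\ \le\ \inf_{v\in B(\bar v,\delta)}d^-f(x;v). \tag{3}
$$

For a closed set $S$ and $x\in S$, the Bouligand cone $T_B(S;x)$ consists of the limits of sequences $v_k$ such that $x+t_kv_k\in S$ for some $t_k\to0^+$. The Clarke cone $T_C(S;x)$ consists of the $v$ such that, for all $x_k\to x$ in $S$ and $t_k\to0^+$, there are $v_k\to v$ with $x_k+t_kv_k\in S$.

**Definition 2** Fix $\bar v\neq0$. A set $P\subset X$ is a *$\delta$-chain* if any two distinct points of $P$ can be written as $p$ and $p+tv$ with $t>0$ and $v\in B[\bar v,\delta]$. A point $x\in\operatorname{dom}f$ is a *jump point* of $f$ if
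$$\liminf_{t\to0^+,\,v\to\bar v}f(x+tv)>f(x).$$

Continuous functions have no jump points. The absence of a jump is a variant of Lassonde's radial accessibility [12].

**Definition 3** A *gauge* is a concave nondecreasing function $h:\,]0,\infty[\,\to\,]0,\infty[$ such that $h(t)/t\to\infty$ as $t\to0^+$. We put $h(0)=h(0^+)$ and denote by $\mathcal H^h$ the associated Hausdorff outer measure. A set is *$\sigma$-finite for $\mathcal H^h$* if it is a countable union of sets of finite measure.

Examples are $t^\alpha$ with $0<\alpha<1$, and $h\equiv1$, whose $\sigma$-finite sets are the countable sets. Since $h(ct)\le ch(t)$ for $c\ge1$, Lipschitz maps preserve $\sigma$-finiteness. Length measure is denoted by $\mathcal H^1$.

By positive homogeneity, we assume in the proofs that $\|\bar v\|=1$. We fix $\ell\in X^*$ with $\ell(\bar v)=\|\ell\|=1$ and put
$$\pi u=u-\ell(u)\bar v,\qquad C_\delta=\{u:\|\pi u\|\le\delta\,\ell(u)\}\quad(0<\delta\le1).$$
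This is a closed convex cone, and $0$ is not an interior point. Using $\|\pi\|\le2$, we get
$$
B[\bar v,\delta/4]\subset\operatorname{int}C_\delta,\qquad u\in\ell(u)B[\bar v,\delta]\ \text{ and }\ \|u\|\le2\ell(u)\quad\text{for }u\in C_\delta. \tag{4}
$$

Finally, let $K$ be a closed convex cone in a Banach space, on which the norm is dominated by a continuous linear functional. Write $z\preceq z'$ when $z'-z\in K$. A nonempty bounded totally ordered set is then a Cauchy net, and its limit is an upper bound for it. By Zorn's lemma, every nonempty closed bounded set has a maximal element [4].

## 3 General inequalities outside an exceptional set

The multidirectional mean value inequalities of [1,7] locate approximate mean value points near the convex hull of a point and a convex set. To avoid an exceptional set we need to know how many mean value points there are and how they are arranged.

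**Theorem 1** *Let $g:X\to\mathbb R\cup\{+\infty\}$ be lsc, $a\in\operatorname{dom}g$, $T>0$, $0<\delta\le1/3$, $C=C_\delta$ and*
$$D=\{x\in a+C:\ell(x-a)\le T\}.$$
*Suppose that $y_1>g(a)$ and that $g>y_1$ on the base $\{x\in D:\ell(x-a)=T\}$. Put*
$$M=\{x\in D:\ g(x)\le y_1,\ \ g(x')\ge g(x)\text{ for all }x'\in D\cap(x+\operatorname{int}C)\}.$$
*If $M$ contains no jump point of $g$, then:*

(a) *for every gauge $h$, $M$ contains a compact $3\delta$-chain $P$ such that $g(P)$ is not $\sigma$-finite for $\mathcal H^h$;*

(b) *$g(M)\supset[g(a),y_1]$;*

(c) *if $\dim X<\infty$, $M$ contains a compact $\delta$-chain $P$ with $g(P)=[g(a),y_1]$.*

The proof rests on a lemma about ordered sets, which will serve again for tangent cones.

**Lemma 1** *Let a Banach space $Y$ be ordered by a closed convex cone $K$. Let $\varphi,\psi\in Y^*$ be nonnegative on $K$, with $\|u\|\le2(\varphi(u)+\psi(u))$ on $K$. Let $W\subset Y$ be closed and bounded, $w_0\in W$ and $y_1>\varphi(w_0)$. Assume:*

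(H) *for every $w\in W$ with $\varphi(w)<y_1$ and every $\eta>0$, there is $w'\in W$ with $w'\succeq w$, $\ 0<\varphi(w'-w)\le\eta$ and $\psi(w'-w)>0$.*

*Then:*

(i) *For every gauge $h$ there is a compact $P\subset W$ such that $\varphi(P)$ is not $\sigma$-finite for $\mathcal H^h$, and any two distinct points of $P$ can be labelled $p,p'$ so that, for some $w\in W$,*
$$w\preceq p,\qquad w\preceq p',\qquad \psi(p-w)+\psi(p'-w)\le3\psi(p'-p). \tag{5}$$

(ii) *If $W$ is compact, there is a compact totally ordered $P\subset W$ with $\varphi(P)=[\varphi(w_0),y_1]$.*

*Proof (Lemma)* For $w\in W$ and $\eta>0$ put
$$V(w,\eta)=\{z\in W:z\succeq w,\ \varphi(z-w)\le\eta\},\qquad R(w,\eta)=\sup_{z\in V(w,\eta)}\psi(z-w).$$
The set $V(w,\eta)$ is closed, contains $w$, and has diameter at most $4(\eta+R(w,\eta))$. We call it a *cell* if $\varphi(w)+\eta\le y_1$, and we attach to it the interval $[\varphi(w),\varphi(w)+\eta]$. For a cell, $0<R(w,\eta)<\infty$ by (H) and the boundedness of $W$.

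**Step 1. Subdividing a cell.** Fix a cell $V=V(w,\eta)$ and $\rho>0$. A finite, possibly empty, sequence of triples $(w_i,\eta_i,w_i^+)\in W\times\,]0,\rho]\times W$ is *admissible for* $z\in V$ if
$$
w\preceq w_1\preceq w_1^+\preceq w_2\preceq\dots\preceq w_m^+\preceq z,\qquad \psi(w_i^+-w_i)>2R(w_i,\eta_i). \tag{6}
$$
The last inequality shows that $w_i^+\notin V(w_i,\eta_i)$, so $\varphi(w_i^+)>\varphi(w_i)+\eta_i$. Thus the $V(w_i,\eta_i)$ are cells contained in $V$, and their intervals are pairwise disjoint subintervals of the interval of $V$. It also gives $R(w_i,\eta_i)\le R(w,\eta)/2$. We claim that some admissible sequence satisfies
$$\sum_i\eta_i\ge\eta/10. \tag{7}$$

Let $\sigma(z)\in[0,\eta]$ be the supremum of $\sum_i\eta_i$ over the sequences admissible for $z$. The function $\sigma$ is nondecreasing for $\preceq$. Put $\kappa=\eta/(2R(w,\eta))$ and
$$A=\{z\in V:\ 4\sigma(z)\ge\varphi(z-w)-\kappa\psi(z-w)\}.$$
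Then $w\in A$. The limit of a totally ordered subset of $A$ belongs to $A$, because $\sigma$ is nondecreasing and the right-hand side is continuous. Hence $A$ has a maximal element $z$.

Suppose that $\varphi(z-w)<\eta$. Choose $\eta_0\in\,]0,\rho]$ with $\varphi(z-w)+4\eta_0\le\eta$, so that $V(z,4\eta_0)\subset V$. There are two cases.

- Some $\eta'\in\,]0,\eta_0]$ satisfies $R(z,4\eta')>2R(z,\eta')$. Take $z^+\in V(z,4\eta')$ with $\psi(z^+-z)>2R(z,\eta')$. Appending $(z,\eta',z^+)$ to the sequences admissible for $z$ gives
$$4\sigma(z^+)\ge4\sigma(z)+4\eta'\ge4\sigma(z)+\varphi(z^+-z).$$
- No such $\eta'$ exists. Then $R(z,4^{-n}\eta_0)\ge2^{-n}R(z,\eta_0)>0$ for all $n$, so $\kappa R(z,\eta')>\eta'$ for some $\eta'=4^{-n}\eta_0$. Take $z^+\in V(z,\eta')$ with $\kappa\psi(z^+-z)>\eta'\ge\varphi(z^+-z)$.

In both cases $z^+\in A$, $z^+\succeq z$ and $z^+\ne z$, contrary to maximality. Therefore $\varphi(z-w)=\eta$, and $4\sigma(z)\ge\eta-\kappa R(w,\eta)=\eta/2$. This proves (7).

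**Step 2. The compact set.** Put $L=y_1-\varphi(w_0)$. Since $h(t)/t\to\infty$, there is a sequence $\rho_n$ strictly decreasing to $0$ such that
$$3\cdot10^{n+1}t/L\le h(t)/n\qquad(0<t\le\rho_n,\ n\ge1). \tag{8}$$
Generation $0$ consists of the cell $V(w_0,L)$. Generation $n$ is obtained by subdividing each cell of generation $n-1$ according to (6) and (7), with $\rho=\rho_n$. Each generation is a finite family of disjoint closed sets, and the diameters in generation $n\geq1$ are at most $4(\rho_n+2^{-n}R(w_0,L))$.

Let $P$ be the set of points lying in a cell of every generation. It is closed and totally bounded, hence compact. Each nested sequence of cells determines a point of $P$, so $\varphi(P)$ is the set of numbers lying in an interval of every generation.

Two distinct points $p,p'\in P$ lie in different subcells of some common cell, say with indices $i<j$ in (6). Then $p\succeq w_i$, $p'\succeq w_i^+$, and
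$$\psi(p'-w_i)>2R(w_i,\eta_i)\ge2\psi(p-w_i).$$
This gives (5) with $w=w_i$.

**Step 3. The size of $\varphi(P)$.** Define a probability measure $\mu$ on $\varphi(P)$ by sharing the mass of each interval among its subintervals in proportion to their lengths. By (7), $\mu(I)\le10^n|I|/L$ for each interval $I$ of generation $n$.

Let $J$ be any interval of length $t\in[\rho_{n+1},\rho_n[$. The intervals of generation $n+1$ that meet $J$ have total length at most $3t$, so (8) gives $\mu(J)\le h(t)/n$. Consequently $\mu(J)\le h(|J|)/n$ whenever $|J|<\rho_n$. Every set of finite $\mathcal H^h$-measure is therefore $\mu$-null, and (i) follows.

**Step 4. The compact case.** Let $w\in W$ and $\varphi(w)\le y\le y_1$. By (H), a maximal element $z$ of $\{z\in W:z\succeq w,\ \varphi(z)\le y\}$ satisfies $\varphi(z)=y$. Hence there are finite totally ordered sets $P_n\subset W$ whose images under $\varphi$ divide $[\varphi(w_0),y_1]$ into $n$ equal parts. If $W$ is compact, a subsequence converges in the Hausdorff metric to a compact set $P$. This set has the required image, and it is totally ordered because $K\cup(-K)$ is closed. ∎

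*Proof (Theorem 1)* Consider the bounded set
$$W=\{(x,y)\in D\times[g(a),y_1]:\ g(x)\le y,\ \text{ and }\ g(x')\ge y\text{ for all }x'\in D\cap(x+\operatorname{int}C)\}.$$
It is closed. Indeed, $g$ is lsc, and if $x_n\to x$ and $x'\in x+\operatorname{int}C$, then $x'\in x_n+\operatorname{int}C$ for large $n$.

Let $(x,y)\in W$. Then $x\in M$, and $x$ is not on the base. By (4), $g(x+tv)\ge y$ for all small $t>0$ and all $v\in B[\bar v,\delta/4]$. Since $x$ is not a jump point, $g(x)=y$. Thus $W$ is contained in the graph of $g|_M$.

Now let $x\in D$ and $y\in[g(a),y_1]$ satisfy $g(x)\le y$. Let $z$ be a $C$-maximal element of $\{z\in D\cap(x+C):g(z)\le y\}$. Then $(z,y)\in W$, and so $g(z)=y$. Taking $x=a$ proves (b) and provides a point $w_0\in W$ with last coordinate $g(a)$.

Put $K=C\times[0,\infty[$, $\varphi(x,y)=y$ and $\psi(x,y)=\ell(x)$. The same construction gives (H): if $y>g(x)$, then $z\ne x$, and hence $\ell(z-x)>0$.

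Take the compact set given by Lemma 1(i). By (5), the difference of two points of its projection on $X$ has, up to sign, the form $u'-u$ with $u,u'\in C$ and $\ell(u)+\ell(u')\le3\ell(u'-u)$. Hence
$$\|\pi(u'-u)\|\le\delta(\ell(u)+\ell(u'))\le3\delta\,\ell(u'-u).$$
The projection is therefore a $3\delta$-chain, which proves (a). Projecting the set given by Lemma 1(ii) proves (c). ∎

We can now state the main result. We write $\Gamma_f(A)=\{(x,f(x)):x\in A\}$.

**Theorem 2** *Let $f$ be lsc on a Banach space $X$, $\bar x\in\operatorname{dom}f$, $\bar v\ne0$ and $N\subset X$. Suppose that, for some $\delta_0>0$, the set $N_0=N\cap B_f(\bar x,\delta_0)$ contains no jump point of $f$ and satisfies one of the following conditions.*

(A) *There is a gauge $h$ such that $\Gamma_f(P)$ is $\sigma$-finite for $\mathcal H^h$ for every compact $\delta_0$-chain $P\subset N_0$.*

(B) *$\mathcal H^1(\Gamma_f(N_0))=0$.*

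(C) *$\dim X<\infty$, and $\mathcal H^1(\Gamma_f(P))=0$ for every compact $\delta_0$-chain $P\subset N_0$.*

*Then*
$$
d^\uparrow f(\bar x;\bar v)=\sup_{\delta>0}\ \limsup_{x\to_f\bar x,\ x\notin N}d^-_\delta f(x;\bar v)\ \le\ \limsup_{x\to_f\bar x,\ x\notin N}\ \inf_{v\to\bar v}d^-f(x;v). \tag{9}
$$

*Proof* Let $\Lambda$ be the middle member. The inequality in (9) follows from (3), and $\Lambda\le d^\uparrow f(\bar x;\bar v)$ follows from the definitions. Suppose that there are real numbers with
$$\Lambda<r_0<r<r_1<d^\uparrow f(\bar x;\bar v).$$
Then there are $\delta_1>0$, $x_k\to_f\bar x$ and $t_k\to0^+$ such that
$$f(x_k+t_kv)>f(x_k)+r_1t_k\qquad\text{for all }v\in B[\bar v,\delta_1]. \tag{10}$$
Fix $0<\delta\le\min\{1/3,\delta_1,\delta_0/3\}$ with $r-|r|\delta>r_0$. Choose $\varepsilon\in\,]0,\delta_0]$ such that
$$d^-_{\delta/4}f(x;\bar v)<r_0\qquad\text{for all }x\in B_f(\bar x,\varepsilon)\setminus N. \tag{11}$$

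The function $g=f-r\ell$ has the same jump points as $f$. Put $a=x_k$, $T=t_k$ and $y_1=g(a)+(r_1-r)T$, and define $D$ and $M$ as in Theorem 1. By (10), $g>y_1$ on the base of $D$.

If $x\in B[a,3T]$ and $g(x)\le y_1$, then $f(x)\le f(a)+(r_1-r+3|r|)T$. Together with lower semicontinuity at $\bar x$, this allows us to fix $k$ so large that
$$\{x\in B[a,3T]:g(x)\le y_1\}\subset B_f(\bar x,\varepsilon). \tag{12}$$

Let $x\in M$. For all small $t>0$ and all $v\in B[\bar v,\delta/4]$ we have $g(x+tv)\ge g(x)$, that is, $\Delta_tf(x;v)\ge r\ell(v)$. Hence $d^-_{\delta/4}f(x;\bar v)\ge r-|r|\delta>r_0$. Since $D\subset B[a,2T]$, (11) and (12) give $M\subset N_0$.

In particular $M$ contains no jump point, so Theorem 1 applies. For every $P\subset M$, the set $g(P)$ is a Lipschitz image of $\Gamma_f(P)$. Conclusions (a), (b) and (c) thus contradict (A), (B) and (C), respectively. ∎

*Remark 1* The hypothesis on jump points cannot be dropped. Let $f$ be $0$ on $]-\infty,0]$ and $+\infty$ elsewhere, with $\bar x=0$, $\bar v=1$ and $N=\{0\}$. The members of (2) are $+\infty$ and $0$. Nor can $\bar v\ne0$ be dropped: for $f=\sqrt{|\cdot|}$, $\bar x=\bar v=0$ and $N=\{0\}$ they are $0$ and $-\infty$. Inequality (1) for $\bar v=0$ nevertheless follows from Theorem 2 with $N=\emptyset$, applied to $(x,s)\mapsto f(x)$ on $X\times\mathbb R$ in the direction $(0,1)$.

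We turn to the weak derivative. A functional $z^*$ is a Fréchet normal to $\Omega$ at $z\in\Omega$ if $z^*(x-z)\le o(\|x-z\|)$ as $x\to z$ in $\Omega$. We use the approximate extremal principle [14, Theorem 2.20] in the following rescaled form. Let $\Omega_1,\Omega_2$ be closed subsets of an Asplund space and $z\in\Omega_1\cap\Omega_2$. Suppose that $\Omega_1\cap(\Omega_2+b_j)\cap U=\emptyset$ for a neighborhood $U$ of $z$ and some $b_j\to0$. Then, for every $\eta>0$, there are $z_i\in\Omega_i\cap B[z,\eta]$ and Fréchet normals $z_i^*$ to $\Omega_i$ at $z_i$ with $\|z_2^*\|=1$ and $\|z_1^*+z_2^*\|\le\eta$.

**Theorem 3** *Let $X$ be an Asplund space, and assume the hypotheses of Theorem 2 with condition* (B). *Then*
$$d^\uparrow f(\bar x;\bar v)\le\limsup_{x\to_f\bar x,\ x\notin N}\ \inf_{v\to\bar v}d^-_wf(x;v),$$
*with equality if $X$ is reflexive.*

*Proof* Suppose that the inequality fails. Repeat the preceding proof up to (12), with $\Lambda$ equal to the present right-hand side and with (11) replaced by
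$$\inf_{v\in B(\bar v,\delta/8)}d^-_wf(x;v)<r_0\qquad\text{for all }x\in B_f(\bar x,\varepsilon)\setminus N.$$
Fix $y\in[g(a),y_1]$. Put $C=C_\delta$ and $\Omega_1=\{g\le y\}$, let $z$ be a $C$-maximal element of $D\cap\Omega_1$, and put $\Omega_2=z+C$. The set $U=\{x:\ell(x-a)<T\}$ is a neighborhood of $z$. By maximality, $\Omega_1\cap(\Omega_2+\tau\bar v)\cap U=\emptyset$ for every $\tau>0$.

Apply the extremal principle with $\eta<\min\{T,\delta/16\}$. By (12), $z_1\in B_f(\bar x,\varepsilon)$. The functional $z_2^*$ is nonpositive on $C$, which contains $B[\bar v,\delta/4]$. For $v\in B(\bar v,\delta/8)$ we thus have $z_2^*(v)\le-\delta/8$, and so $z_1^*(v)\ge\delta/8-2\eta>0$.

Let $t_j\to0^+$ and $v_j\rightharpoonup v$ for such a $v$. The sequence $(v_j)$ is bounded and $z_1^*$ is a Fréchet normal, so $z_1+t_jv_j\notin\Omega_1$ for large $j$. In other words,
$$g(z_1+t_jv_j)>y\ge g(z_1).$$
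This gives $d^-_wf(z_1;v)\ge r\ell(v)\ge r-|r|\delta$, whence $z_1\in N_0$. Since $z_1$ is not a jump point, the same display gives $g(z_1)=y$. Therefore $g(N_0)\supset[g(a),y_1]$, contrary to (B).

Omitting $N$ cannot increase the right-hand side. The reflexive case thus follows from the equality for $N=\emptyset$ proved in [8, Proposition 3]. ∎

Lemma 1 also extends Treiman's inclusion. Below, the lower limit consists of the $v$ such that, for each $\delta>0$, $T_B(S;x)$ meets $B(v,\delta)$ for all $x\in S\setminus N$ in some neighborhood of $\bar x$.

**Theorem 4** *Let $S$ be a closed subset of a Banach space $X$, $\bar x\in S$, $N\subset S$ and $\lambda\in X^*$. Suppose that every $x\in N$ is a limit of points $x'\in S\setminus\{x\}$ with $\lambda(x'-x)\ge\|x'-x\|$. Suppose also that one of the following holds.*

(A′) *For some gauge $h$, every compact subset of $N$ lying on a Lipschitz curve is $\sigma$-finite for $\mathcal H^h$.*

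(C′) *$\dim X<\infty$, and every such subset is $\mathcal H^1$-null.*

*Then*
$$\{v:\lambda(v)>0\}\cap\liminf_{x\to\bar x,\ x\in S\setminus N}T_B(S;x)\ \subset\ T_C(S;\bar x).$$

For $N=\emptyset$ every $\lambda$ is allowed, and we recover the inclusion of [18].

*Proof* Suppose that a unit vector $\bar v$ belongs to the left-hand side but not to $T_C(S;\bar x)$. There are $\delta_1\in\,]0,1]$, $x_k\to\bar x$ in $S$ and $t_k\to0^+$ with
$$S\cap(x_k+t_kB[\bar v,\delta_1])=\emptyset. \tag{13}$$
Multiplying $\lambda$ by a large constant, we may assume that $\lambda(\bar v)\ge3$. Fix $0<\delta\le\min\{\delta_1/4,1/\|\lambda\|\}$ and $C=C_\delta$. Then $\|u\|\le\lambda(u)$ on $C$. The closed convex cone
$$K=\{(u,c)\in X\times\mathbb R:\ \|u\|\le\lambda(u),\ \ \operatorname{dist}(u,C)\le c\le\lambda(u)\}$$
contains $C\times\{0\}$, and it contains $(u,\|u\|)$ whenever $\|u\|\le\lambda(u)$.

Put $a=x_k$, $T=t_k$, $y_1=\delta_1T/8$, $S'=\{x\in S:\ell(x-a)\le T\}$, and consider the closed sets
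$$Z=\{(x,y)\in(a,0)+K:\ x\in S',\ y\le y_1\},\qquad W=\{(x,y)\in Z:\ S'\cap(x+\operatorname{int}C)=\emptyset\}.$$
For $(x,y)\in Z$ we have $\operatorname{dist}(x-a,C)\le y_1$. Hence $|\ell(x-a)|\le T$ and $\|\pi(x-a)\|\le\delta T+3y_1<\delta_1T$. It follows that $\|x-a\|\le2T$ and, by (13), that $\ell(x-a)<T$.

If $(x,y)\in W$, then $T_B(S;x)$ misses $\operatorname{int}C\supset B[\bar v,\delta/4]$. Fixing $k$ large, we thus have $W\subset N\times\mathbb R$.

If $(x,y)\in Z$ and $z$ is $C$-maximal in $S'\cap(x+C)$, then $(z,y)\in W$. Starting from $(a,0)$, we obtain $w_0\in W$ with last coordinate $0$. If $(x,y)\in W$ and $y<y_1$, the hypothesis on $N$ provides arbitrarily small $u\ne0$ with $\|u\|\le\lambda(u)$ and $(x+u,y+\|u\|)\in Z$. Passing again to a maximal point gives (H) for $\varphi(x,y)=y$ and $\psi(x,y)=\lambda(x)$.

Take $P$ from Lemma 1(i) in case (A′), and from Lemma 1(ii) in case (C′). The norm is at most $2\psi$ on $K$, so in both cases
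$$\|x'-x\|+|y'-y|\le6|\lambda(x'-x)|\qquad\text{for }(x,y),(x',y')\in P.$$
The projection of $P$ on $X$ is thus a compact subset of $N$ with a Lipschitz parametrization by $\lambda$. By linear interpolation it lies on a Lipschitz curve. Moreover $\varphi(P)$ is a Lipschitz image of it. This contradicts (A′) or (C′). ∎

*Remark 2* Finite dimension is needed in (C′). In $\ell^1$ let $S=N=\{x:x_n\in2^{-n}\mathbb Z\text{ for all }n\}$ and $\lambda(x)=\sum_n x_n$. The points $x+2^{-n}e_n$ give the first hypothesis. All Bouligand cones of $S$, and hence all Clarke cones, equal $\{0\}$, whereas the lower limit is the whole space. A Lipschitz curve $\gamma$ in $\ell^1$ is differentiable almost everywhere, so $\gamma'=0$ almost everywhere on $\gamma^{-1}(S)$. It therefore meets $S$ in a set of zero length.

## 4 Special classes of continuous functions

Fix $\bar x\in X$ and $\bar v\ne0$. We call $N\subset X$ *removable* for a class of functions if (2) holds for every $f$ in the class. No measurability of $N$ is assumed.

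For a real-valued $f$ put $\omega_f(t)=\sup\{|f(x)-f(x')|:\|x-x'\|\le t\}$. Given a gauge $\omega$, the classes $\operatorname{Lip}_\omega$ and $\operatorname{lip}_\omega$ are defined by $\omega_f=O(\omega)$ and $\omega_f=o(\omega)$ as $t\to0^+$. For $\omega(t)=t^\alpha$ these are the Hölder and little Hölder classes. For $\omega\equiv1$, $\operatorname{lip}_\omega$ consists of the uniformly continuous functions.

The necessary conditions all come from one construction. For a finite positive measure $\mu$ on $\mathbb R$, write $\theta_\mu(t)=\sup_s\mu([s,s+t])$.

**Proposition 1** *Let $\omega$ be a gauge. Suppose that, for every $\delta>0$, there are a compact $\delta$-chain $P\subset N\cap B(\bar x,\delta)$ and a nonzero finite nonatomic measure $\mu$ on $\ell(P)$ with $\theta_\mu=O(\omega)$. Then there is a continuous $f\in\operatorname{Lip}_\omega$ such that*
$$d^\uparrow f(\bar x;\bar v)=+\infty\qquad\text{and}\qquad\limsup_{x\to_f\bar x,\ x\notin N}\ \inf_{v\to\bar v}d^-f(x;v)\le0.$$
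*If the measures satisfy $\theta_\mu=o(\omega)$, one can take $f\in\operatorname{lip}_\omega$.*

*Proof* **Step 1. A function attached to one chain.** Fix $n\ge1$ and $\delta\in\,]0,1]$. Take $P$ and $\mu$ corresponding to $\delta/4$. After deleting the part of $P$ that $\ell$ maps into a short open interval around $\ell(\bar x)$, and restricting $\mu$, we may assume that $\bar x\notin P$.

Put $E=\ell(P)$. By (4), $P=\gamma(E)$, where $\gamma(s)=s\bar v+\chi(s)$ and $\chi:E\to\ker\ell$ is $\delta$-Lipschitz. Extend $\chi$ affinely on the bounded components of $\mathbb R\setminus E$ and by constants on the other two. It remains $\delta$-Lipschitz.

The function $\theta=\theta_\mu$ is positive, nondecreasing and subadditive. Hence $\theta(T)/T$ tends to its supremum, which lies in $]0,\infty]$, as $T\to0^+$. If this supremum is finite, then $\theta=o(\omega)$. Whether it is finite or not, we obtain
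$$e(T):=\frac{T}{\theta(T)}\ \sup_{0<t\le T}\frac{\theta(t)}{\omega(t)}\longrightarrow0\qquad(T\to0^+). \tag{14}$$

For $T>0$ choose $b$ with $\mu([b,b+T])=\theta(T)$, and put
$$G(s)=-\frac{nT}{\theta(T)}\,\mu\big([s,\infty[\,\cap[b,b+T]\big).$$
This function is continuous, nondecreasing, and locally constant off $E$. It equals $-nT$ for $s\le b$ and $0$ for $s\ge b+T$. Let $H$ equal $0$ on $]-\infty,b-T]$, equal $-nT$ on $[b,\infty[$, and be affine in between. Define
$$\rho(x)=\|x-\gamma(\ell(x))\|,\qquad q(x)=\ell(x)+\rho(x)/\delta,\qquad F=\max\{G\circ q,\ H\circ\ell\}.$$
With $z=\gamma(b)$, we have
$$-nT\le F\le0,\qquad F(z)=-nT,\qquad F=0\ \text{ on }\ z+2T\,B[\bar v,1/2]. \tag{15}$$
If $F(x)<0$, then $|\ell(x)-b|<T$ and $\rho(x)<2\delta T$. So $F$ vanishes outside the ball $B[z,4T]$. Since $[b,b+T]$ meets $E$, all points of this ball are within $6T$ of $P$.

For every $t>0$,
$$\omega_G(t)\le\frac{nT\,\theta(\min\{t,T\})}{\theta(T)}\le ne(T)\omega(t),\qquad \omega_H(t)=n\min\{t,T\}\le\frac{nT}{\omega(T)}\,\omega(t)\le ne(T)\omega(t).$$
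As $q$ is $(4/\delta)$-Lipschitz, it follows that
$$\omega_F\le\frac{4ne(T)}{\delta}\,\omega. \tag{16}$$
The same estimates give $\omega_F=o(\omega)$ when $\theta=o(\omega)$.

**Step 2. Descent directions.** We claim that every $x\notin P$ admits $v\in B[\bar v,2\delta]$ such that
$$F(x+tv)\le F(x)\qquad\text{for all small }t>0. \tag{17}$$
We shall choose $v$ with $\ell(v)=1$. Then $H\circ\ell$ does not increase, and only $G\circ q$ has to be considered.

If $\rho(x)>0$, put $u=(x-\gamma(\ell(x)))/\rho(x)\in\ker\ell$ and $v=\bar v-2\delta u$. For small $t$ we have $\rho(x+tv)\le(\rho(x)-2\delta t)+\delta t$, so $q(x+tv)\le q(x)$.

If $\rho(x)=0$, then $x=\gamma(s)$ with $s\notin E$. Near $s$, $\gamma$ is affine and $G$ is constant, so $v=\gamma'(s)$ is suitable.

**Step 3. Summation.** Carry out the construction for $n=1,2,\dots$, with $\delta_1=1$, obtaining $P_n,T_n,z_n,F_n$ and $B_n=B[z_n,4T_n]$. By (14) and (16), we can take $T_n$ so small that
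$$\omega_{F_n}\le2^{-n}\omega,\qquad nT_n\le2^{-n},\qquad B_n\subset B(\bar x,\delta_n)\setminus\{\bar x\}.$$
Then choose $0<\delta_{n+1}<\min\{\delta_n/2,\operatorname{dist}(\bar x,B_n)\}$. The balls $B_n$ are pairwise disjoint.

The function $f=\sum_nF_n$ is continuous, and $\omega_f\le\omega$. If each $\omega_{F_n}$ is $o(\omega)$, then so is $\omega_f$, by dominated convergence. Also $f\le F_n\le0$ everywhere, $f=F_n$ on $B_n$, and $f=0$ off $\bigcup_nB_n$.

By (15), $\Delta_{2T_n}f(z_n;v)=n/2$ for all $v\in B[\bar v,1/2]$. Since $z_n\to\bar x$, this gives $d^\uparrow f(\bar x;\bar v)=+\infty$.

If $f(x)=0$, then $d^-f(x;\bar v)\le0$. If $x\in B_n\setminus N$, then (17) gives $d^-f(x;v)\le0$ for some $v\in B[\bar v,2\delta_n]$. Any finite union of the $B_n$ misses a neighborhood of $\bar x$, and $\delta_n\to0$. The mixed limit is therefore at most $0$. ∎

The measures are supplied by two classical results. Let $E\subset\mathbb R$ be compact, and let $\omega$ be continuous, nondecreasing, positive for $t>0$, with $\omega(0)=0$.

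- *Frostman's lemma* [3, Lemma 3.1.1]. If $\mathcal H^\omega(E)>0$, then $E$ carries a nonzero finite measure $\mu$ with $\theta_\mu=O(\omega)$.
- *Besicovitch's theorem* [2] (see also Rogers [15]). If $E$ is not $\sigma$-finite for $\mathcal H^\omega$, then $\mathcal H^{\omega_1}(E)>0$ for some function $\omega_1=o(\omega)$ of the same kind.

**Theorem 5** *Let $X$ be any Banach space, $\bar v\ne0$, and $\omega$ a gauge. A set $N$ is removable for $\operatorname{lip}_\omega$ if and only if, for some $\delta>0$, every compact $\delta$-chain in $N\cap B(\bar x,\delta)$ is $\sigma$-finite for $\mathcal H^\omega$. In that case (9) holds for every $f\in\operatorname{lip}_\omega$.*

*Proof* Assume the condition on chains, and let $f\in\operatorname{lip}_\omega$. Then $f$ is continuous. The function $\eta(t)=t+\omega_f(t)$ is finite on some interval $]0,t_0]$ and is $o(\omega)$. Define
$$h(u)=\inf_{0<t\le t_0}\ \omega(t)\Big(1+\frac{u}{\eta(t)}\Big).$$
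This function is concave and nondecreasing. For each $t_1\in\,]0,t_0]$,
$$\frac{h(u)}u\ge\min\Big\{\frac{\omega(t_1)}u,\ \inf_{0<t\le t_1}\frac{\omega(t)}{\eta(t)}\Big\},$$
so $h$ is a gauge. The graph of $f$ over a set of diameter $t\le t_0$ has diameter at most $\eta(t)$, and $h(\eta(t))\le2\omega(t)$. Hence $\mathcal H^h(\Gamma_f(A))\le2\mathcal H^\omega(A)$ for every $A\subset X$. Thus (A) holds, and Theorem 2 gives (9).

Conversely, suppose that for every $\delta\in\,]0,1/4]$ there is a compact $\delta$-chain $P\subset N\cap B(\bar x,\delta)$ that is not $\sigma$-finite. By (4), $\ell$ is bi-Lipschitz on $P$, so $\ell(P)$ is not $\sigma$-finite either. If $\omega(0)=0$, the two results above give a nonzero measure on $\ell(P)$ with $\theta_\mu=o(\omega)$, and it is necessarily nonatomic. If $\omega(0)>0$, the uncountable compact set $\ell(P)$ carries a nonatomic probability measure, and again $\theta_\mu=o(\omega)$. By Proposition 1, $N$ is not removable. ∎

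**Corollary 1** *Let $X$ be any Banach space and $\bar v\ne0$. A set $N$ is removable for the continuous real-valued functions if and only if, for some $\delta>0$, every compact $\delta$-chain in $N\cap B(\bar x,\delta)$ is countable.*

*Proof* Sufficiency follows from Theorem 2, condition (A), with $h\equiv1$. Necessity follows from Theorem 5 with $\omega\equiv1$. ∎

For example, the dense union of hyperplanes $\ell^{-1}(\mathbb Q)$ is removable for continuous functions, and so is every set without a Cantor subset. The set $\ell^{-1}(E)$ is removable for $\operatorname{lip}_\omega$ whenever $E$ is $\sigma$-finite for $\mathcal H^\omega$. The segment $[\bar x,\bar x+\bar v]$ is removable for none of these classes.

**Theorem 6** *Let $\bar v\ne0$ and let $\omega$ be a gauge with $\omega(0)=0$. Consider the condition*
$$\text{for some }\delta>0,\ \text{every compact }\delta\text{-chain in }N\cap B(\bar x,\delta)\text{ is }\mathcal H^\omega\text{-null}. \tag{18}$$

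(i) *If $\dim X<\infty$, then $N$ is removable for $\operatorname{Lip}_\omega$ if and only if (18) holds.*

(ii) *In any Banach space, (18) is necessary for this removability, and $\mathcal H^\omega(N)=0$ is sufficient.*

*Proof* A function $f\in\operatorname{Lip}_\omega$ is continuous, and $t+\omega_f(t)\le c\,\omega(t)$ for some $c$ and all small $t$. Hence $\mathcal H^1(\Gamma_f(A))\le c\,\mathcal H^\omega(A)$ for every $A$. The two sufficiency statements follow from Theorem 2, conditions (C) and (B).

If (18) fails, then for every small $\delta$ there is a compact $\delta$-chain $P\subset N\cap B(\bar x,\delta)$ with $\mathcal H^\omega(\ell(P))>0$. Frostman's lemma provides the measures required in Proposition 1. ∎

*Remark 3* An $\alpha$-Hölder function is little $\beta$-Hölder for $0<\beta<\alpha$. By Theorem 5, in any Banach space $N$ is therefore removable for $\alpha$-Hölder functions if, for some $\delta>0$ and some such $\beta$, its compact $\delta$-chains near $\bar x$ are $\sigma$-finite for $\mathcal H^\beta$. With Theorem 6(ii), this shows that the critical exponent is $\alpha$ in every Banach space. We have not decided whether (18) itself is sufficient in infinite dimensions, and we make no claim of optimality for the hypothesis of Theorem 3.

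## References

1. Aussel, D., Corvellec, J.-N., Lassonde, M.: Nonsmooth constrained optimization and multidirectional mean value inequalities. SIAM J. Optim. **9**, 690–706 (1999)
2. Besicovitch, A.S.: On the definition of tangents to sets of infinite linear measure. Proc. Camb. Philos. Soc. **52**, 20–29 (1956)
3. Bishop, C.J., Peres, Y.: Fractals in Probability and Analysis. Cambridge University Press, Cambridge (2017)
4. Bishop, E., Phelps, R.R.: The support functionals of a convex set. In: Proc. Sympos. Pure Math., vol. VII, pp. 27–35. American Mathematical Society, Providence (1963)
5. Borwein, J.M., Strójwas, H.M.: Proximal analysis and boundaries of closed sets in Banach space. I. Theory. Can. J. Math. **38**, 431–452 (1986)
6. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
7. Clarke, F.H., Ledyaev, Yu.S.: Mean value inequalities in Hilbert space. Trans. Am. Math. Soc. **344**, 307–324 (1994)
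8. Correa, R., Gajardo, P., Thibault, L.: Links between directional derivatives through multidirectional mean value inequalities. Math. Program., Ser. B **116**, 57–77 (2009)
9. Ioffe, A.D.: Approximate subdifferentials and applications. I. The finite-dimensional theory. Trans. Am. Math. Soc. **281**, 389–416 (1984)
10. Jourani, A.: The role of locally compact cones in nonsmooth analysis. Comm. Appl. Nonlinear Anal. **5**, 1–35 (1998)
11. Jourani, A., Zakaryan, T.: The validity of the "lim inf" formula and a characterization of Asplund spaces. J. Math. Anal. Appl. (2014)
12. Lassonde, M.: Subderivative-subdifferential duality formula. arXiv:1611.04045 (2016)
13. Lassonde, M.: Links between functions and subdifferentials. arXiv:1802.06303 (2018)
14. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation. I. Basic Theory. Springer, Berlin (2006)
15. Rogers, C.A.: Sets non-σ-finite for Hausdorff measures. Mathematika **9**, 95–103 (1962)
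16. Saks, S.: Theory of the Integral, 2nd edn. Monografie Matematyczne, Warsaw (1937)
17. Thibault, L.: On generalized differentials and subdifferentials of Lipschitz vector-valued functions. Nonlinear Anal. **6**, 1037–1053 (1982)
18. Treiman, J.S.: Characterization of Clarke's tangent and normal cones in finite and infinite dimensions. Nonlinear Anal. **7**, 771–783 (1983)
19. Zajíček, L.: Properties of Hadamard directional derivatives: Denjoy–Young–Saks theorem for functions on Banach spaces. arXiv:1308.2415 (2013)
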